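\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,graphicx}
\usepackage{algorithm,algpseudocode}
\allowdisplaybreaks
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The Price of Confidence for Compression under Data Similarity:
Cube-Root and Fifth-Root Laws in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Price of Confidence for Compression under Data Similarity}
\institute{}
\maketitle

\begin{abstract}
For strongly monotone variational inequalities on $M$ devices with $\delta$-similar data, random compression reduces the uplink traffic by a factor of up to $\sqrt M$. This saving is known in expectation. We find how much of it remains when a method may fail only with a very small probability $\beta$. Let $D=Md\frac{\delta}{\mu}\ln\frac1\varepsilon$, where $d$ is the dimension, $\mu$ the constant of strong monotonicity and $\varepsilon$ the accuracy. For $\beta\le\exp(-CD/M^{3/2})$, the optimal number of bits is $\min\{D,\,D^{2/3}\ln^{1/3}\frac1\beta\}$. For minimization with possibly non-convex local functions, put $D=Md\sqrt{\delta/\mu}\,\ln\frac1\varepsilon$; then the answer for $\beta\le\exp(-CD/M^{5/4})$ is $\min\{D,\,D^{4/5}\ln^{1/5}\frac1\beta\}$. Both laws hold up to a factor $O(\ln^2\frac L\mu)$, where $L$ is the Lipschitz constant. They assume large $M$, small $\varepsilon$, $\sqrt M\mu\le\delta\le L$, and $d$ at least a fixed polynomial in $M$, $\delta/\mu$, $1/\varepsilon$. The lower bounds cover all interactive protocols, with arbitrary messages, unlimited local computation and free broadcast.
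\end{abstract}

\section{Introduction}

Variational inequalities give a common language for minimization and for saddle point problems. When the operator is an average over $M$ devices, the messages sent to the server are often the main cost of solving them. Two tools reduce this cost. If the local operators are $\delta$-similar, the number of rounds is governed by $\kappa=\delta/\mu$ instead of $L/\mu$ \cite{smmds}. If the messages are compressed at random, the errors of different devices average out \cite{masha}. Beznosikov and Gasnikov \cite{source} showed that the two gains multiply. Their method \texttt{Optimistic MASHA} uses the permutation compressors of \cite{permk} and lowers the similarity term from $\kappa$ to $\kappa/\sqrt M$ vectors per device.

The two gains differ in kind. The first holds in every run, while the second is proved for the expected error. Markov's inequality turns it into a guarantee with failure probability $\beta$ at the price of replacing $\varepsilon$ by $\varepsilon\beta$. The resulting bound loses its whole advantage when $\ln\frac1\beta$ reaches $\sqrt M\ln\frac1\varepsilon$. We ask how far it can be improved: how reliable can a method be while it still profits from compression?

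\paragraph{}\hspace{-0.2cm}\textbf{Our contribution and related works.}
We give lower and upper bounds that agree up to a factor $O(\ln^2\frac L\mu)$ when $M$ is large, $\varepsilon$ is small, $\sqrt M\mu\le\delta\le L$, the dimension is polynomially large, and $\beta$ is below a threshold $\beta_0$. See Table~\ref{tab}. Up to this factor, the full $\sqrt M$ saving is available down to $\beta_0$, which is exponentially small in $d$. Below $\beta_0$ the cost of every protocol must grow as $\ln^{1/3}\frac1\beta$ until the saving is gone. For minimization with possibly non-convex local functions, the exponent is $1/5$. The lower bound is our main result.

\begin{table}[t]
\centering
\caption{Total uplink traffic for failure probability $\beta$ when $\kappa=\delta/\mu\ge\sqrt M$. The first four rows count real numbers, under the assumptions of the cited papers; we applied Markov's inequality to results in expectation. The last two rows count bits, under the conditions of Corollary~\ref{cor}. A tilde hides logarithmic factors.}
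\label{tab}
\renewcommand{\arraystretch}{1.6}
\resizebox{\linewidth}{!}{
\begin{tabular}{|c|c|c|c|}
\hline
\textbf{Problem}&\textbf{Method}&\textbf{Reference}&\textbf{Amount of information}\\\hline
saddles&\texttt{SMMDS}&\cite{smmds}&$O\big(Md\kappa\ln\frac1\varepsilon\big)$\\\hline
VI&\texttt{Optimistic MASHA}&\cite{source}&$O\big(d\big[\frac L\mu+\sqrt M\kappa\big]\ln\frac1{\varepsilon\beta}\big)$\\\hline
VI, saddles&\texttt{Three Pillars}, \texttt{SVOGS}&\cite{pillars,svogs}&$O\big(d\sqrt M\kappa\ln\frac1{\varepsilon\beta}\big)$\\\hline
minimization&\texttt{AccSVRS}&\cite{svrs}&$\tilde O\big(dM^{3/4}\sqrt\kappa\ln\frac1{\varepsilon\beta}\big)$\\\hline
VI, saddles&best protocol&This work&$\tilde\Theta\big(\min\{D,D^{2/3}\ln^{1/3}\frac1\beta\}\big)$, $D=Md\kappa\ln\frac1\varepsilon$\\\hline
minimization&best protocol&This work&$\tilde\Theta\big(\min\{D,D^{4/5}\ln^{1/5}\frac1\beta\}\big)$, $D=Md\sqrt\kappa\ln\frac1\varepsilon$\\\hline
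\end{tabular}}
\end{table}

The closest earlier work is \cite{pillars}. It removes the term $L/\mu$ from the bound of \cite{source} and proves matching lower bounds for the expected error of structured methods that sample devices or coordinates at random. The lower bounds of \cite{svogs,svrs} also concern the expected error of restricted classes of methods. Those of \cite{he} concern linear-span methods with a worst-case unbiased compressor. None of them covers arbitrary messages or describes the dependence on $\beta$.

Bit lower bounds for unrestricted protocols go back to \cite{tl}. The multi-device bound of \cite{ak} does not grow with the condition number, and its authors leave that dependence open. Linear systems and regression are studied in \cite{vww,ghadiri} in terms of the dimension and the bit length of the data. Gaps between deterministic and randomized methods are known for exact linear systems \cite{vww} and for finite-sum oracles \cite{ws}. Our bounds describe the passage from one regime to the other.

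We borrow several ideas. Giving the links of a chain alternately to two groups of devices comes from \cite{as,smmds}. Following a protocol link by link, while avoiding the few directions it has already examined, is in the spirit of pointer chasing \cite{nw} and lifting \cite{rm}. Our upper bound combines proximal outer loops \cite{catalyst,pb,kj}, variance reduction with a local problem on one device \cite{pillars}, and one-bit Gaussian measurements \cite{pv}. The main new step is Lemma~\ref{lem:shift}. It shows that after a short transcript, the average of the inputs can still be moved, at a quantified cost in probability.

\section{Problem setup and assumptions}

\subsection{Variational inequality}

Device $m$ holds an operator $F_m:\R^d\to\R^d$, and $F=\frac1M\sum_{m=1}^MF_m$. A proper closed convex function $g$ is known to everyone. The task is to approximate the point $z^*$ with
\begin{equation}\label{eq:vi}
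\ip{F(z^*)}{z-z^*}+g(z)-g(z^*)\ge0\qquad\text{for all }z\in\R^d .
\end{equation}
We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $P_V$ for the orthogonal projector onto $V$. The letters $c,C$ denote positive absolute constants that may change from line to line.

\subsection{Examples}

\textbf{Example 1 [Bilinear saddle point problems].} For $z=(x,y)$, let
\[
f_m(x,y)=x^\top A_my+\tfrac\mu2\|x\|^2-\tfrac\mu2\|y\|^2-\ip bx,\qquad F_m=(\nabla_xf_m,-\nabla_yf_m).
\]
Problems of this form are used in the experiments of \cite{source}.

\textbf{Example 2 [Minimization].} If $F_m=\nabla f_m$ for all $m$, then $z^*$ minimizes $\frac1M\sum_mf_m+g$.

\subsection{Assumptions}

The first three assumptions are those of \cite{source}. They do not require the individual $F_m$ to be monotone. The fourth fixes a scale, which is needed to count bits.

\smallskip\noindent\textbf{Assumption 1 (Lipschitzness).} $F$ is $L$-Lipschitz.

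\smallskip\noindent\textbf{Assumption 2 (Strong monotonicity).} For all $u,v$ we have $\ip{F(u)-F(v)}{u-v}\ge\mu\|u-v\|^2$.

\smallskip\noindent\textbf{Assumption 3 ($\delta$-relatedness).} Every $F_m-F$ is $\delta$-Lipschitz.

\smallskip\noindent\textbf{Assumption 4 (Scale).} $\|z^*\|\le R$, and $\|F_m(0)\|\le LR$ for all $m$.

\smallskip
Let $\mathcal F_1$ be the class of problems \eqref{eq:vi} satisfying Assumptions 1--4, and let $\mathcal F_{1/2}$ be its subclass from Example~2. For $p\in\{1,\frac12\}$ we put
\[
\kappa=\frac\delta\mu,\qquad D=Md\,\kappa^p\ln\frac1\varepsilon,\qquad \Lambda=\ln\frac{eL}\mu .
\]

\subsection{Protocols}

A \emph{deterministic protocol with $B$ bits} is a binary tree of depth at most $B$. Each inner node names a device, which sends one bit. This bit is an arbitrary measurable function of the device's whole operator, and it selects the next node. Each leaf is labelled by an output $\hat z$. The tree may depend on $g$ and on all parameters. Every device sees all earlier bits, so messages from the server are free, as in \cite{source}.

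A \emph{protocol} is a probability distribution over such trees; this includes shared and private randomness. Its \emph{failure probability} on $\mathcal F_p$ is the supremum of $\Prob(\|\hat z-z^*\|^2>\varepsilon R^2)$ over the class. Let $B_p(\beta)$ be the least number of bits that allows failure probability at most $\beta$.

\section{Main part}

We start with the hard instances. Their average is close to a chain with $K$ links of strength about $\theta\delta$. On each device the chain is masked by a random matrix of norm about $\delta$.

\begin{definition}[Hidden chain]\label{def:hard}
Let $d=2n$ and $N=\lfloor M/2\rfloor$. Split $\R^d$ into halves $0$ and $1$, and form teams $0$ and $1$ of $N$ devices each. Fix a unit vector $v_0$ in half $0$. For $k=1,\dots,K$, let $V_k$ be the set of vectors in half $k\bmod2$ that are orthogonal to $v_0,\dots,v_{k-1}$, and draw
\[
x_k\sim\mathcal N(0,\theta^2\vartheta_k^2P_{V_k}),\qquad v_k=x_k/\|x_k\| .
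\]
Here $\vartheta_k\in[\frac14,2]$ is a function of $x_1,\dots,x_{k-1}$. Device $m$ of team $s$ receives the $n\times n$ matrix
\[
X_m=B_m+\eta Z_m,\qquad B_m=T^s+G_m-\bar G^s,\qquad T^s=\sum_{k\equiv s\ (\mathrm{mod}\ 2)}x_kv_{k-1}^\top .
\]
All $G_m,Z_m$ are independent standard Gaussian matrices, and a bar denotes the average over a team. Let $\hat X_m$ be the $d\times d$ matrix that maps half $1-s$ to half $s$ by $X_m$ and vanishes on half $s$. We put $g=0$ and
\begin{align*}
F_m(z)&=\mu z+\tfrac{\delta}{10\sqrt n}(\hat X_m-\hat X_m^\top)z-\lambda v_0&&\text{if }p=1,\\
F_m(z)&=(2\mu+a)z+\tfrac{\delta}{10\sqrt n}(\hat X_m+\hat X_m^\top)z-\lambda v_0&&\text{if }p=\tfrac12 .
\end{align*}
\end{definition}

The numbers $K,\eta,a,\lambda$ and the rule for $\vartheta_k$ are fixed in Appendix~\ref{app:chain}. If $M$ is odd, the remaining device has $X_m=0$. If $d$ is odd, we add a coordinate on which every $F_m$ is multiplication by $\mu$.

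The idea is as follows. Cut the transcript into blocks of $cMd$ bits. During block $k$, let the devices answer as if the chain ended at $v_{k-1}$. We show that a new link $x_k$ can then be attached, with the likelihood of the whole transcript dropping by a factor of at most $\exp(CM\theta^2d)$. The new link can also be chosen almost orthogonal to all directions about which the other team has said much, so the argument can be repeated. The solution depends on $K\asymp(\theta\kappa)^p\ln\frac1\varepsilon$ links. A protocol with fewer than $K/2$ blocks therefore fails with probability at least $\exp(-CKM\theta^2d)$.

\begin{theorem}\label{th:lower}
There are absolute constants $c,C>0$ with the following property. Let $p\in\{1,\frac12\}$, $\delta\le L$, $\varepsilon\le c$, $d\ge CM^3\kappa^8\varepsilon^{-3}$ and
\[
C\max\{M^{-1/2},\kappa^{-1}\}\le\theta\le c .
\]
Then every protocol with at most $c\,\theta^pD$ bits has failure probability at least $\exp(-C\theta^{p+2}D)$ on $\mathcal F_p$. This holds already for $g=0$, on bilinear saddle point problems if $p=1$ and on quadratic problems if $p=\frac12$.
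\end{theorem}

Appendix~\ref{app:lower} contains the proof. To match this bound, we need compression errors whose tails improve with the dimension.

\begin{definition}[Sign compressors]\label{def:sign}
Let $\varrho\ge\|u\|$ be publicly known, and let $(g_i,g_i')\in\R^d\times\R$, $i=1,\dots,l$, be shared standard Gaussian vectors, drawn afresh for every device and every use. The device sends the $l$ signs in
\[
Q(u)=\frac{\varrho\sqrt{\pi/2}}{l}\sum_{i=1}^l\operatorname{sign}\Big(\ip{g_i}u+g_i'\sqrt{\varrho^2-\|u\|^2}\Big)\,g_i .
\]
\end{definition}

Let $\mathcal P(y)$ be the solution $u$ of $0\in F(u)+\partial g(u)+\theta\delta(u-y)$. Our method is the proximal point method with the map $\mathcal P$, accelerated if $p=\frac12$. Algorithm~\ref{alg} tries to compute $\mathcal P(y)$ and then checks the result deterministically. A rejected attempt is repeated, so the method fails only if many attempts are rejected. To \emph{report} a vector with accuracy $\iota$ means to send a nearest point of a fixed $\iota$-net of a ball known to contain it.

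\begin{algorithm}[h]
\caption{One attempt to compute $\mathcal P(y)$}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Parameters:} $\gamma=\frac\theta{4\delta}$, $l=\lceil C_1\theta^2d\Lambda\rceil$, $r_0=10\kappa R$, $r_1=\frac{\mu R}{4800\kappa L}$
\State \textbf{Initialization:} $w=0$, $r=r_0$
\While{$r>r_1$}
\State $\iota=\theta^2\delta r/500$, $u=w$
\State Each device reports $h_m\approx F_m(w)$ with accuracy $\iota$; let $\bar h$ be the average
\For{$\lceil15/\theta^2\rceil$ steps}
\State Device 1 reports $h\approx F_1(u)$ with accuracy $\iota$
\State Each device sends $Q_m=Q(F_m(u)-h_m-h+h_1)$ with $\varrho=3\delta r$
\State The server forms $\hat G=\bar h-h_1+\frac1M\sum_mQ_m$
\State Device 1 solves $0\in F_1(\hat u)+\partial g(\hat u)+\theta\delta(\hat u-y)+\hat G+(\hat u-u)/\gamma$
\State Device 1 projects $\hat u$ onto the ball with center $w$ and radius $r$
\State It reports the projection with accuracy $\iota/\delta$ by a point $u$ of this ball
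\EndFor
\State $w=u$, $r=r/2$
\EndWhile
\State Each device reports $h_m\approx F_m(w)$ with accuracy $Lr_1$; let $\bar h$ be the average
\State Accept $w$ if $\big\|w-\prox_{g/L}\big(w-[\bar h+\theta\delta(w-y)]/L\big)\big\|\le5r_1$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:upper}
Let $p\in\{1,\frac12\}$, $\mu\le\delta\le L$, $\varepsilon\le\frac12$, $d\ge M$ and $\max\{M^{-1/2},\kappa^{-1}\}\le\theta\le1$. There is a protocol with at most $C\Lambda^2\theta^pD$ bits and failure probability at most $\exp(-\theta^{p+2}D)$ on $\mathcal F_p$. There is also a deterministic protocol with at most $C\Lambda^2D$ bits that never fails.
\end{theorem}

This is proved in Appendix~\ref{app:upper}. It remains to express $\theta$ through $\beta$.

\begin{corollary}\label{cor}
Let $M\ge C$, $\varepsilon\le c$, $\sqrt M\mu\le\delta\le L$ and $d\ge CM^3\kappa^8\varepsilon^{-3}$. Put $\beta_0=\exp(-C'DM^{-1-p/2})$, where $C'$ is a large absolute constant. Then for all $0\le\beta\le\beta_0$,
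\[
c\ \le\ \frac{B_p(\beta)}{\min\Big\{D,\ D^{\frac2{p+2}}\big(\ln\frac1\beta\big)^{\frac p{p+2}}\Big\}}\ \le\ C\Lambda^2 .
\]
\end{corollary}
\begin{proof}
For the lower bound, apply Theorem~\ref{th:lower} with its constants $c,C$ and with $\theta=\min\{c,(\ln\frac1\beta/(2CD))^{1/(p+2)}\}$. For large $M$ and $C'$ we have $\theta\ge C/\sqrt M\ge C/\kappa$, and the resulting failure probability exceeds $\beta$. For the upper bound, apply Theorem~\ref{th:upper} with $\theta=(\ln\frac1\beta/D)^{1/(p+2)}$ if this is at most $1$. Otherwise use the deterministic protocol.\qed
\end{proof}

\textbf{Discussion of the results for compression.} Take $p=1$ in Corollary~\ref{cor}. At $\beta=\beta_0$ the cost is $\tilde\Theta(D/\sqrt M)$, which corresponds to the term $\delta/(\sqrt M\mu)$ of \cite{source}. At this cost, the best possible value of $\ln\frac1\beta$ equals the number of bits sent per device, up to powers of $\Lambda$. More generally, for $C\le s\le c\sqrt M$, a protocol with $D/s$ bits fails with probability at least $\exp(-CD/s^3)$. At $\beta=0$, no protocol uses fewer than $cD$ bits. This applies to finite-precision implementations of Top-$k$ with error feedback, and of \texttt{Optimistic MASHA} with a seed fixed before the instance is chosen.

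\textbf{Discussion of the scope.} The lower bound is a worst case over $\delta$-related problems, and we make no claim for i.i.d.\ data. For $p=1$ every local operator of the hard instance is strongly monotone. For $p=\frac12$ the local functions need not be convex, and we do not claim the fifth-root law for convex ones. For $\beta>\beta_0$ we obtain only the upper bound $O(\Lambda^2DM^{-p/2})$.

\section{Conclusion}

We determined, up to a factor $O(\Lambda^2)$, the uplink cost of high confidence under data similarity, for many devices and in polynomially large dimension. The gain from compression survives down to an exponentially small failure probability. It then disappears according to a cube-root law for variational inequalities and a fifth-root law for minimization with possibly non-convex local functions. Removing the factor $\Lambda^2$ and lowering the required dimension are left open.

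\appendix

\section{Proof of Theorem \ref{th:lower}}\label{app:lower}

In this appendix $\gamma$ is the standard Gaussian measure, $\KL$ is relative entropy and $I$ is mutual information, both in nats. We use five standard facts.

\begin{itemize}
\item[(F1)] If $\nu$ has a smooth positive density, then $\KL(\nu\|\gamma)\le\frac12\E_\nu\|\nabla\ln\frac{d\nu}{d\gamma}\|^2$ (the logarithmic Sobolev inequality \cite{gross}).
\item[(F2)] Let $G$ be a standard Gaussian vector. If linear maps $U_m$ and a number $\alpha>0$ satisfy $U_mU_m^\top=I$ and $\alpha\sum_mU_m^\top U_m=I$, then $\E\prod_mh_m(U_mG)^\alpha\le\prod_m(\E h_m(U_mG))^\alpha$ for all $h_m\ge0$ (the geometric Brascamp--Lieb inequality; see \cite{barthe}).
\item[(F3)] On $\R^n$ we have $\|\E_\nu u\|^2\le2\KL(\nu\|\gamma)$ and $\E_\nu\|u\|^2\le4\KL(\nu\|\gamma)+2n$. If $Q(A)\ge\frac12$, then $P(A)\ge e^{-2\KL(Q\|P)-2}$. These follow from the variational formula for $\KL$.
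\item[(F4)] If $\omega,\xi$ are $\rho$-correlated standard Gaussian vectors and $\E\psi(\omega)=0$, then $\E\|\E[\psi(\omega)|\xi]\|^2\le\rho^2\E\|\psi(\omega)\|^2$ (by the Hermite expansion).
\item[(F5)] A standard Gaussian $n\times n$ matrix has norm above $2\sqrt n+t$ with probability at most $e^{-t^2/2}$ (by $\E\|G\|\le2\sqrt n$ and Gaussian concentration; see \cite{hdp}).
\end{itemize}

\subsection{Moving the average}

Let $c_0=10^{-6}$ and let $C_0$ be a large absolute constant. In this subsection,
\[
N\ge C_0,\quad n\ge N^3,\quad \frac{C_0}{\sqrt N}\le t\le c_0,\quad
A=\Big\{x\in\R^n:\ 0.95\le\frac{\|x\|}{t\sqrt n}\le1.05\Big\}.
\]

\begin{lemma}\label{lem:couple}
Let $u_m\sim\nu_m$, $m=1,\dots,N$, be independent vectors in $\R^n$ with $\sum_m\E u_m=0$ and $\sum_m\KL(\nu_m\|\gamma)\le9c_0Nn$. Then their average satisfies $\Prob(\bar u\in A)\ge\exp(-CNt^2n)$.
\end{lemma}
\begin{proof}
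We correlate the vectors without changing their marginals. Put $\rho=100t$, take new independent standard Gaussian vectors $\xi,\zeta_1,\dots,\zeta_N$, and set
\[
\omega_m=\rho\xi+\sqrt{1-\rho^2}\,\zeta_m,\qquad Y_m=u_m+\omega_m/100 .
\]
Draw $u_m'$ from the conditional law of $u_m$ given $Y_m$, with fresh randomness for each $m$. Then $u'_m\sim\nu_m$, the $u_m'$ are independent given $\xi$, and $u_m'$ depends on $\xi$ only through $\omega_m$. By convexity and data processing, their joint law $Q$ satisfies
\begin{equation}\label{eq:klq}
\KL\Big(Q\,\Big\|\bigotimes_m\nu_m\Big)\le\sum_mI(u_m';\xi)\le\sum_mI(\omega_m;\xi)=\frac{Nn}2\ln\frac1{1-\rho^2}\le Nn\rho^2 .
\end{equation}

Let $H_m=\E[\omega_m|Y_m]$. It has mean zero, and by (F3),
\[
\E\|H_m\|^2\le2I(\omega_m;Y_m)\le2\,\E\,\KL\big(\mathrm{Law}(Y_m|\omega_m)\,\|\,\gamma\big)=2\KL(\nu_m\|\gamma)+10^{-4}n .
\]
Given all variables drawn before it, $u_m'$ has mean $Y_m-H_m/100$. Hence
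\[
\E[u_m'|\xi]=\E u_m+t\xi-\E[H_m|\xi]/100 .
\]
Fact (F4), applied to $\E[H_m|\omega_m]$, gives $\E\|\E[H_m|\xi]\|^2\le\rho^2\E\|H_m\|^2$. We average over $m$ and add the conditional variance:
\[
\E\|\bar u'-t\xi\|^2\le t^2(18c_0+10^{-4})n+\frac1{N^2}\sum_m\E\|u_m\|^2\le4\cdot10^{-4}\,t^2n .
\]
Here the last sum is at most $3Nn$ by (F3), and $Nt^2\ge C_0^2$. So $\|\bar u'-t\xi\|\le0.04\,t\sqrt n$ with probability at least $\frac34$. Also $\|\xi\|/\sqrt n\in[0.99,1.01]$ with probability at least $\frac34$. Thus $Q(\bar u'\in A)\ge\frac12$, and the claim follows from \eqref{eq:klq} and (F3).\qed
\end{proof}

Let $P_0$ be the standard Gaussian measure on $\{u\in(\R^n)^N:\sum_mu_m=0\}$. It is the law of $N$ independent standard Gaussian vectors after their average is subtracted.

\begin{lemma}\label{lem:shift}
Let $\varphi_m:\R^n\to(0,1]$ be measurable, and put
\[
\Phi(x)=\E_{P_0}\prod_m\varphi_m(u_m+x),\qquad \pi(du)=\frac{\prod_m\varphi_m(u_m)}{\Phi(0)}P_0(du).
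\]
If $\KL(\pi\|P_0)\le c_0Nn$ and $\Phi(0)\ge e^{-n^2}$, then
\[
\E_{x\sim\mathcal N(0,t^2I)}\big[\Phi(x)\one_A(x)\big]\ge e^{-CNt^2n}\,\Phi(0).
\]
\end{lemma}
\begin{proof}
We look for a product measure that satisfies Lemma~\ref{lem:couple} and has density at most $e^{4n}\prod_m\varphi_m/\Phi(0)$.

Let $w=d\pi/dP_0$, let $h_m$ be the density of the $m$-th marginal of $\pi$ with respect to $\gamma$, and let $\alpha=1-1/N$. Under $P_0$, the vector $u_m$ has law $\mathcal N(0,\alpha I)$, whose density with respect to $\gamma$ is at most $\alpha^{-n/2}$. Fact (F2) with $U_mu=u_m/\sqrt\alpha$ gives
\[
\E_\pi\frac{\prod_mh_m(u_m)^\alpha}{w(u)}=\E_{P_0}\prod_mh_m(u_m)^\alpha\le\alpha^{-n(N-1)/2}\le e^{n/2}.
\]
We also have $\E_\pi(\ln w)_+\le c_0Nn+1$. The ratio $\rho_m=h_m(u_m)/\varphi_m(u_m)$ satisfies $\pi(\rho_m<\frac1{8N})\le\frac1{8N}\int\varphi_m\,d\gamma\le\frac1{8N}$. By Markov's inequality and a union bound, with $\pi$-probability at least $\frac12$,
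\begin{equation}\label{eq:three}
\ln w\le8(c_0Nn+1),\qquad\prod_mh_m^\alpha\le8e^{n/2}w,\qquad\min_m\rho_m\ge\frac1{8N}.
\end{equation}
On this event,
\begin{equation}\label{eq:sumh}
\sum_m\ln h_m\le\ln w+\frac{\ln w}{N-1}+\frac{n/2+\ln8}{\alpha}\le\ln w+2n ,
\end{equation}
and therefore $\sum_m\ln\rho_m\le2n-\ln\Phi(0)\le2n+n^2$. Together with the lower bound on $\rho_m$, this leaves at most $2n^2$ possible values for each $\lceil\ln\rho_m\rceil$. Hence there are integers $j_m$ such that the event
\[
\mathcal E=\{\text{\eqref{eq:three} holds, and }\lceil\ln\rho_m\rceil=j_m\text{ for all }m\}
\]
has probability $q\ge\frac12(2n^2)^{-N}$. Since $n\ge N^3$ and $N$ is large, $N\ln\frac1q\le n$. Also $\sum_mj_m\le3n-\ln\Phi(0)$.

Let $\nu_m$ be the marginals of $\pi(\cdot\,|\,\mathcal E)$. The density $d\nu_m/d\gamma$ is at most $h_m/q$ and vanishes where $\rho_m>e^{j_m}$. So it is at most $e^{j_m}\varphi_m/q$, and
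\begin{equation}\label{eq:dom}
\prod_m\frac{d\nu_m}{d\gamma}(u_m)\le\frac{e^{4n}}{\Phi(0)}\prod_m\varphi_m(u_m)\qquad\text{on }(\R^n)^N .
\end{equation}
By \eqref{eq:three} and \eqref{eq:sumh},
\[
\sum_m\KL(\nu_m\|\gamma)\le N\ln\frac1q+\E_\pi\Big[\sum_m\ln h_m\,\Big|\,\mathcal E\Big]\le8c_0Nn+8+3n\le9c_0Nn .
\]
The means of the $\nu_m$ add up to zero, because $\pi$ is supported on zero-sum tuples. So Lemma~\ref{lem:couple} applies. Under $\gamma^{\otimes N}$, the average $\bar u\sim\mathcal N(0,I/N)$ is independent of $(u_m-\bar u)_m\sim P_0$. With \eqref{eq:dom} we obtain
\[
\E_{x\sim\mathcal N(0,I/N)}[\Phi(x)\one_A(x)]=\E_{\gamma^{\otimes N}}\Big[\one_A(\bar u)\prod_m\varphi_m(u_m)\Big]\ge e^{-4n-CNt^2n}\,\Phi(0).
\]
Finally, $Nt^2\ge1$, so the density of $\mathcal N(0,I/N)$ is at most $(Nt^2)^{n/2}\le e^{Nt^2n}$ times that of $\mathcal N(0,t^2I)$.\qed
\end{proof}

\subsection{The chain}\label{app:chain}

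We now complete Definition~\ref{def:hard}. Put $a=\theta\delta N/(10M)$. Let $\chi=\mu/a$ if $p=1$, and $\chi=\sqrt{2\mu/a}$ if $p=\frac12$. Let $K$ be the largest odd integer with $\chi(2K+1)\le\frac1{400}\ln\frac1\varepsilon$. Let $H=K$ if $p=1$, and $H=2K+1$ if $p=\frac12$. Finally, put
\[
\lambda=\frac{a\chi^{1/p-1/2}R}{20\sqrt{\chi H}},\qquad
\eta=\frac{\sqrt\varepsilon}{\kappa\sqrt K},\qquad
r=\frac{4KN}{\eta^2},\qquad
h=\Big\lfloor\frac{c_0Nn}{50}\Big\rfloor .
\]
For suitable constants in Theorem~\ref{th:lower}, the number $N$ is large, $2\mu\le a$, $K\ge100$, $\chi H\ge1$ and $K\le\kappa\ln\frac1\varepsilon$. Moreover,
\begin{equation}\label{eq:par}
K\asymp(\theta\kappa)^p\ln\tfrac1\varepsilon,\qquad n\ge\max\{5r^2,2N^3\},\qquad r\ge\max\{K/\varepsilon,\ \eta^{-2},\ 4KN\}.
\end{equation}

Let $b_k=\|x_k\|/(\theta\sqrt n)$. In the average operator, link $k$ has strength $ab_k$. We call the link \emph{regular} if $b_k/\vartheta_k\in[0.9,1.1]$. Lemma~\ref{lem:shift} controls lengths only to constant relative accuracy, so we choose $\vartheta_k$ to keep these errors from accumulating. If an earlier link is not regular, put $\vartheta_k=1$. Otherwise use the following rule.

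\emph{Case $p=1$.} For odd $k$, put $\vartheta_k=1$. For even $k$, put $\vartheta_k=2$ if $\prod_{1\le i<k/2}b_{2i-1}/b_{2i}\ge1$, and $\vartheta_k=\frac12$ if not. Set $\alpha_k=b_k$.

\emph{Case $p=\frac12$.} Let $t_0=0$ and $t_k=b_k^2/(1-t_{k-1})$. Put $\vartheta_k^2=\frac23(1-t_{k-1})$ if $\prod_{1\le i<k}(1-t_i)/t_i\ge1$, and $\vartheta_k^2=\frac13(1-t_{k-1})$ if not. For a regular link, $t_k$ lies in $[0.54,0.81]$ or in $[0.27,0.41]$, respectively. Set $\alpha_{2k}=\sqrt{t_k}$ and $\alpha_{2k+1}=\sqrt{1-t_k}$.

In both cases $\vartheta_k\in[\frac14,2]$. For regular links, the next factor of the product in the rule lies in $[0.2,1]$ if the product is at least $1$, and in $[1,3]$ otherwise. So the product stays in $[0.2,3]$. Define $w_0=1$ and $w_k=1/(\alpha_kw_{k-1})$. If $p=1$, then $w_{2j}$ is the product of the first $j$ factors. If $p=\frac12$, the same is true of $(1-t_j)w_{2j}^2$. Since $\alpha_k^2\in[0.19,1.21]$ for odd $k$, we get
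\begin{equation}\label{eq:w}
10^{-2}\le w_k^2\le10^2,\qquad k=0,\dots,H .
\end{equation}

\begin{lemma}\label{lem:chain}
Let all $K$ links be regular, and let $F^\circ$ be the average operator with all $Z_m$ replaced by zero. Then $F^\circ$ is $(\mu/p)$-strongly monotone, and its zero $z^\circ$ satisfies
\[
\|z^\circ\|\le R/2,\qquad\sum_{K/2<k\le K}\ip{z^\circ}{v_k}^2\ge16\varepsilon R^2 .
\]
\end{lemma}
\begin{proof}
Let $y_0,\dots,y_H$ solve the system
\begin{equation}\label{eq:sys}
\chi y_0+\alpha_1y_1=\sqrt\chi,\qquad\chi y_k-\alpha_ky_{k-1}+\alpha_{k+1}y_{k+1}=0\quad(1\le k\le H),
\end{equation}
where the term with $y_{H+1}$ is absent. Its matrix is $\chi I$ plus a skew-symmetric matrix, so the solution is unique. Put $\sigma=R/(20\sqrt{\chi H})$.

The masks $G_m-\bar G^s$ cancel in $F^\circ$. The vectors $v_k$ are orthonormal, and on the orthogonal complement of their span the matrix of $F^\circ$ is $\mu I$ or $(2\mu+a)I$.

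If $p=1$, the matrix of $F^\circ$ is $\mu I$ plus a skew-symmetric matrix. In the basis $(-1)^kv_k$, its restriction to the span is $a$ times the matrix of \eqref{eq:sys}. So $z^\circ=\sigma\sum_k(-1)^ky_kv_k$.

If $p=\frac12$, the restriction is $a(\chi^2I+U^\top U)$, where $(Uz)_k=\alpha_{2k+1}z_k-\alpha_{2k+2}z_{k+1}$ for $0\le k\le K$ and $z_{K+1}=0$. Indeed, $\alpha_{2k}^2+\alpha_{2k+1}^2=1$ and $\alpha_{2k-1}\alpha_{2k}=b_k$. This matrix is at least $2\mu I$. Eliminating the odd unknowns from \eqref{eq:sys} gives $(\chi^2I+U^\top U)(y_{2k})_k=\chi^{3/2}e_0$. So $z^\circ=\sigma\sum_k(-1)^ky_{2k}v_k$.

Write $y_k=w_ku_k$ and $u_{H+1}=0$. Then \eqref{eq:sys} becomes
\[
\chi u_0+u_1=\sqrt\chi,\qquad u_{k-1}=u_{k+1}+\chi w_k^2u_k .
\]
All $u_k$ with $k\le H$ have the sign of $u_H$, so they are positive. It follows that $\sqrt\chi\ge u_1\ge u_3\ge\dots\ge u_H$. Since $H$ is odd, for even $k$ we have
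\begin{equation}\label{eq:even}
u_k=\chi\sum_{k<i\le H,\ i\text{ odd}}w_i^2u_i .
\end{equation}
In particular, $y_0=u_0\le100\chi H\sqrt\chi$ by \eqref{eq:w}. Multiplying the equations \eqref{eq:sys} by $y_k$ and adding gives $\chi\sum_ky_k^2=\sqrt\chi\,y_0$. Hence $\sum_ky_k^2\le100\chi H$ and $\|z^\circ\|\le R/2$.

Next, $u_{k-1}+u_k\le(1+100\chi)(u_k+u_{k+1})$ and $u_0+u_1\ge\sqrt\chi$. Therefore $u_H\ge\sqrt\chi\,e^{-100\chi H}\ge\sqrt\chi\,\varepsilon^{1/4}$. For even $k\le3H/4$, the sum \eqref{eq:even} has at least $H/8$ terms. As $\chi H\ge1$, we get $y_k\ge c\sqrt\chi\,\varepsilon^{1/4}$. In both cases this bound covers at least $H/20$ of the coordinates of $z^\circ$ with index above $K/2$. Their squares add up to at least $cH\sigma^2\chi\sqrt\varepsilon\ge cR^2\sqrt\varepsilon$, which is at least $16\varepsilon R^2$ for small $\varepsilon$.\qed
\end{proof}

\subsection{Following a protocol}

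Fix a deterministic protocol with at most $Kh/2$ bits, and pad it with zeros to exactly $Kh$ bits. We may assume $\|\hat z\|\le R$, since projection onto this ball does not increase the error on $\mathcal F_p$. The bits of a device outside both teams are constants, and we assign them to any other device.

For a bit string $\tau$, let $\mathcal R_\tau$ be the event that the transcript starts with $\tau$ and $\|X_m\|\le5\sqrt n$ for all $m$. It has the product form $\{X_m\in S_{m,\tau}\text{ for all }m\}$. Let $P_T$ be the law of $(T+G_m-\bar G)_m$ for one team, and define
\[
q_{m,\tau}(B)=\Prob(B+\eta Z\in S_{m,\tau}),\qquad f^s_\tau(T)=\E_{P_T}\prod_{m\in\text{team }s}q_{m,\tau}(B_m).
\]
For a partial chain $x=(x_1,\dots,x_k)$, form $T^0,T^1$ from these $k$ links only. The probability of $\mathcal R_\tau$ is then
\[
P(\tau|x)=f^0_\tau(T^0)\,f^1_\tau(T^1).
\]
If it is positive, all $q_{m,\tau}$ are smooth and positive. Given $\mathcal R_\tau$, the matrices $B_m$ of team $s$ have the law $\pi^s_{\tau,x}$ with density $\prod_mq_{m,\tau}/f^s_\tau(T^s)$ with respect to $P_{T^s}$. The following matrix measures how much the team has said about each direction:
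\[
J^s_{\tau,x}=\sum_{m\in\text{team }s}\E_{\pi^s_{\tau,x}}\big[(\nabla\ln q_{m,\tau}(B_m))^\top\,\nabla\ln q_{m,\tau}(B_m)\big].
\]

\begin{lemma}\label{lem:smooth}
If $P(\tau|x)>0$, then $\tr J^s_{\tau,x}\le\frac2{\eta^2}\ln\frac1{P(\tau|x)}$. Moreover, for all matrices $T,\Delta$,
\[
f^s_\tau(T+\Delta)+f^s_\tau(T-\Delta)\ge2\exp\Big(-\frac{N\|\Delta\|_F^2}{2\eta^2}\Big)f^s_\tau(T).
\]
\end{lemma}
\begin{proof}
We drop the indices. The Gaussian change of variables gives
\[
\frac{q(B+\Delta)}{q(B)}=\E\Big[\exp\Big(\frac{\ip Z\Delta}\eta-\frac{\|\Delta\|_F^2}{2\eta^2}\Big)\,\Big|\,B+\eta Z\in S\Big].
\]
So $\eta\nabla\ln q(B)$ is the conditional mean of $Z$, and by Jensen's inequality,
\begin{equation}\label{eq:semi}
\ln q(B+\Delta)\ge\ln q(B)+\ip{\nabla\ln q(B)}\Delta-\|\Delta\|_F^2/(2\eta^2).
\end{equation}
Take $\Delta=\eta^2\nabla\ln q(B)$. Since $q\le1$, we get $\|\nabla\ln q\|_F^2\le\frac2{\eta^2}\ln\frac1q$. Also,
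\begin{equation}\label{eq:ent}
\E_\pi\sum_m\ln\frac1{q_m}=\ln\frac1{f^s_\tau(T^s)}-\KL(\pi\|P_{T^s})\le\ln\frac1{P(\tau|x)} .
\end{equation}
This proves the first claim. For the second, add \eqref{eq:semi} over the team, once for $\Delta$ and once for $-\Delta$. Then exponentiate, use $e^y+e^{-y}\ge2$, and integrate over $P_T$.\qed
\end{proof}

We call a pair $(x,\tau)$ with $k$ links and $kh$ bits \emph{good} if:
\begin{itemize}
\item[(G1)] all $k$ links are regular;
\item[(G2)] $P(\tau|x)\ge e^{-(k+1)Nn}$;
\item[(G3)] $v_k^\top J^s_{\tau,x}v_k\le4n$ for $s=(k+1)\bmod2$;
\item[(G4)] $\ip{v_j}{\hat z}^2\le\varepsilon R^2/K$ for all $K/2<j\le k$.
\end{itemize}
The last condition makes sense because $\tau$ determines $\hat z$ when $k>K/2$.

\begin{lemma}\label{lem:step}
Let $1\le k\le K$ and let $(x,\tau)$ be a good pair with $k-1$ links. Draw $x_k$ as in Definition~\ref{def:hard} and put $x'=(x,x_k)$. Then
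\[
\sum_{\tau'}\E_{x_k}\big[P(\tau'|x')\,\one\{(x',\tau')\text{ is good}\}\big]\ge e^{-CN\theta^2n}\,P(\tau|x),
\]
where $\tau'$ runs over the extensions of $\tau$ by $h$ bits.
\end{lemma}
\begin{proof}
Put $s=k\bmod2$, $v=v_{k-1}$ and $t=\theta\vartheta_k$. Let $T$ be the matrix $T^s$ for the chain $x$. Then $Tv=0$. Adding the link replaces $T$ by $T+x_kv^\top$ and does not change $T^{1-s}$.

\emph{Step 1: the next $h$ bits.} For team $s$, write $g_m=B_mv$ and $B_m^\perp=B_m-g_mv^\top$. Under $P_T$, the tuple $g$ has law $P_0$ and is independent of $B^\perp$. Define
\[
\mathcal D(\tau)=\E\,\KL\big(\mathrm{Law}(g|B^\perp)\,\|\,P_0\big),\qquad B\sim\pi^s_{\tau,x}.
\]
The conditional density of $g$ is proportional to $\prod_mq_{m,\tau}(B_m^\perp+g_mv^\top)$. Its logarithmic gradient is the projection of $((\nabla\ln q_{m,\tau})v)_m$ onto the zero-sum subspace. So (F1) and (G3) give $\mathcal D(\tau)\le2n$.

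Draw the inputs for the chain $x$, conditioned on $\mathcal R_\tau$, and run the protocol for $h$ more bits. It reaches $\tau'$ with probability $P(\tau'|x)/P(\tau|x)$, and given $\tau'$ we have $B\sim\pi^s_{\tau',x}$. By the chain rule,
\[
\E\,\mathcal D(\tau')=\mathcal D(\tau)+I(g;\tau'|B^\perp)\le2n+h .
\]
There are $2^h$ extensions. Hence each of the inequalities
\begin{equation}\label{eq:typ}
\mathcal D(\tau')\le4(2n+h),\qquad P(\tau'|x)\ge2^{-h-2}P(\tau|x)
\end{equation}
fails with probability at most $\frac14$. The strings satisfying \eqref{eq:typ} therefore have $\sum P(\tau'|x)\ge\frac12P(\tau|x)$. Fix one of them and write $f=f^s_{\tau'}$. By (G2), $P(\tau'|x)\ge e^{-2KNn}$.

\emph{Step 2: directions to avoid.} Let $J=J^{1-s}_{\tau',x}$. This matrix is unchanged when the link is added, and $\tr J\le rn$ by Lemma~\ref{lem:smooth}. Let $W\subset V_k$ be spanned by the eigenvectors of $P_{V_k}JP_{V_k}$ with eigenvalues above $n$ and, if $k>K/2$, by $P_{V_k}\hat z$. Then $\dim W\le2r$. Let $E$ be the orthogonal complement of $W$ in $V_k$. By \eqref{eq:par}, its dimension $n'$ is at least $0.99n$. Also $e^\top Je\le n\|e\|^2$ for $e\in E$. We decompose $x_k=e+y$ with independent $e\sim\mathcal N(0,t^2P_E)$ and $y\sim\mathcal N(0,t^2P_W)$.

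\emph{Step 3: the shift in $E$.} Put $u_m=P_Eg_m$ and $\Omega_m=B_m-u_mv^\top$. Under $P_T$, the tuple $u$ is independent of $\Omega$ and has the zero-sum Gaussian law $P_0$ on $E^N$. For fixed $\Omega$, define $\Phi_\Omega$ and $\pi_\Omega$ as in Lemma~\ref{lem:shift}, on the space $E$, with $\varphi_m(u)=q_{m,\tau'}(\Omega_m+uv^\top)$. Then
\[
f(T+ev^\top)=\E_{P_T}\Phi_\Omega(e).
\]
Under $\pi=\pi^s_{\tau',x}$, the variable $\Omega$ has density $\Phi_\Omega(0)/f(T)$ with respect to its law under $P_T$, and the conditional law of $u$ is $\pi_\Omega$. Therefore
\begin{equation}\label{eq:ratio}
\frac{f(T+ev^\top)}{f(T)}=\E_\pi\frac{\Phi_\Omega(e)}{\Phi_\Omega(0)} .
\end{equation}
Knowing $\Omega$ means knowing $B^\perp$ and the components of $g$ orthogonal to $E$. So the chain rule gives $\E_\pi\KL(\pi_\Omega\|P_0)\le\mathcal D(\tau')$. As in \eqref{eq:ent}, $\E_\pi\ln\frac1{\Phi_\Omega(0)}\le\ln\frac1{f(T)}\le2KNn$. By Markov's inequality, with $\pi$-probability at least $\frac12$,
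\[
\KL(\pi_\Omega\|P_0)\le16(2n+h)\le c_0Nn',\qquad\ln\frac1{\Phi_\Omega(0)}\le8KNn\le(n')^2 .
\]
For these $\Omega$, Lemma~\ref{lem:shift} applies in dimension $n'$; the range of $\theta$ ensures $C_0/\sqrt N\le t\le c_0$. Let $A\subset E$ be the corresponding shell. From \eqref{eq:ratio} we get
\begin{equation}\label{eq:shiftE}
\E_e\big[f(T+ev^\top)\one_A(e)\big]\ge\tfrac12e^{-CNt^2n}f(T).
\end{equation}

\emph{Step 4: the shift in $W$.} The event $\|y\|^2\le4rt^2$ is symmetric under $y\mapsto-y$ and has probability at least $\frac12$. Since $r/\eta^2\le n$, Lemma~\ref{lem:smooth} gives, for every $e$,
\begin{equation}\label{eq:shiftW}
\E_y\big[f(T+x_kv^\top)\one\{\|y\|^2\le4rt^2\}\big]\ge\tfrac12e^{-2Nt^2n}f(T+ev^\top).
\end{equation}

\emph{Step 5: the new pair is good.} Suppose $e\in A$ and $\|y\|^2\le4rt^2$. Then $\|x_k\|^2/(t^2n)\in[0.81,1.21]$, which gives (G1), and $\|P_Wv_k\|^2\le5r/n$. Hence
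\[
v_k^\top Jv_k\le2n+2\cdot\frac{5r}n\cdot rn\le4n ,
\]
which is (G3). If $k>K/2$, then $\ip{v_k}{\hat z}^2\le5rR^2/n\le\varepsilon R^2/K$, which gives (G4). Combining \eqref{eq:shiftE} with \eqref{eq:shiftW} and multiplying by $f^{1-s}_{\tau'}(T^{1-s})$, we obtain
\[
\E_{x_k}\big[P(\tau'|x')\one\{\text{(G1), (G3), (G4)}\}\big]\ge Q:=e^{-CN\theta^2n}P(\tau'|x).
\]
The values of $x_k$ with $P(\tau'|x')<Q/2$ contribute at most $Q/2$. All other values satisfy (G2), because for small $\theta$,
\[
Q/2\ge e^{-CN\theta^2n}\,2^{-h-3}\,e^{-kNn}\ge e^{-(k+1)Nn}.
\]
So good pairs contribute at least $Q/2$. Summing over the strings $\tau'$ that satisfy \eqref{eq:typ} finishes the proof.\qed
\end{proof}

\begin{proof}[of Theorem \ref{th:lower}]
For the empty chain, each $X_m$ has independent centered Gaussian entries of variance at most $2$. By (F5), $P(\emptyset|\emptyset)\ge1-Me^{-n/2}\ge\frac12$. By rotation invariance, $J^1_{\emptyset,\emptyset}$ is a multiple of the identity, and its trace is at most $2/\eta^2\le n$. So the empty pair is good. Applying Lemma~\ref{lem:step} $K$ times, we get for the full chain
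\begin{equation}\label{eq:mass}
\sum_\tau\E_x\big[P(\tau|x)\one\{(x,\tau)\text{ is good}\}\big]\ge\tfrac12e^{-CKN\theta^2n}.
\end{equation}

Fix a good pair with $K$ links. By (F5), for each team,
\[
\Prob\big(\|\bar Z^s\|>2\sqrt{Kn}\big)\le e^{-(K+2)Nn}.
\]
By (G2), given $x$, the event that $\mathcal R_\tau$ holds and both norms are at most $2\sqrt{Kn}$ has probability at least $\frac12P(\tau|x)$. We show that on this event the instance lies in $\mathcal F_p$ and the output is wrong.

Since $\|\hat X_m\pm\hat X_m^\top\|=\|X_m\|\le5\sqrt n$, Assumption~3 holds. The Lipschitz constant of $F$ is at most $2\mu+a+\delta/2\le L$. The map $F-F^\circ$ is linear, with norm at most
\[
\frac{\delta}{10\sqrt n}\cdot\frac NM\cdot4\eta\sqrt{Kn}\le\mu\sqrt\varepsilon ,
\]
and it is skew-symmetric if $p=1$. By Lemma~\ref{lem:chain}, $F$ is $\mu$-strongly monotone in both cases. Hence $\|z^*-z^\circ\|\le\|F(z^\circ)\|/\mu\le\sqrt\varepsilon R/2$, and $\|z^*\|\le R$. Also $\|F_m(0)\|=\lambda\le LR$. So the instance lies in $\mathcal F_p$. Projecting $\hat z-z^\circ$ onto the span of the $v_k$ with $k>K/2$, and using Lemma~\ref{lem:chain} and (G4), we find
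\[
\|\hat z-z^*\|\ge4\sqrt\varepsilon R-\sqrt\varepsilon R-\sqrt\varepsilon R/2>\sqrt\varepsilon R .
\]

The events $\mathcal R_\tau$ are disjoint. By \eqref{eq:mass}, with probability at least $\frac14e^{-CKN\theta^2n}$ the random instance lies in $\mathcal F_p$ and the protocol fails on it. The distribution of the instance does not depend on the protocol. Averaging over the choice of the tree, we get the same lower bound for the failure probability of every randomized protocol with at most $Kh/2$ bits. By \eqref{eq:par}, $Kh\asymp\theta^pD$ and $KN\theta^2n\asymp\theta^{p+2}D$.\qed
\end{proof}

\section{Proof of Theorem \ref{th:upper}}\label{app:upper}

In this appendix $a=\theta\delta\in[\mu,L]$, and $\gamma$ is the step size of Algorithm~\ref{alg}. We take the constant $C_1$ in the algorithm large enough.

\begin{lemma}\label{lem:attempt}
Under the conditions of Theorem~\ref{th:upper}, let $\|\mathcal P(y)\|\le r_0$. Algorithm~\ref{alg} always uses $O(Md\Lambda^2)$ bits. Every accepted point satisfies $\|w-\mathcal P(y)\|\le R/(200\kappa)$. The probability of rejection is at most $\exp(-3M\theta^2d)$.

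If $\theta=1$ and every $Q_m$ is replaced by a report with accuracy $\iota$, the algorithm is deterministic, has the same cost and accuracy, and always accepts.
\end{lemma}
\begin{proof}
Write $u^*=\mathcal P(y)$ and $H(u)=F(u)+a(u-y)$. The operator $H$ is $a$-strongly monotone and $2L$-Lipschitz. We call one pass of the outer loop an epoch.

\emph{Cost.} There are $O(\Lambda)$ epochs. All points $w,u$ have norm at most $2r_0$, and every $F_m$ is $2L$-Lipschitz. Since $\theta\ge\mu/\delta$, the ratio of norm to accuracy in every report is at most $C(L/\mu)^C$. So a report takes $O(d\Lambda)$ bits. An epoch takes
\[
O\big(Md\Lambda+\theta^{-2}(d\Lambda+Ml)\big)=O(Md\Lambda)
\]
bits, where we used $\theta^{-2}\le M\le d$. The deterministic variant makes $15$ steps per epoch and has the same cost.

\emph{One step.} Suppose $\|w-u^*\|\le r$ at the start of an epoch. The argument of $Q$ has norm at most $2\delta r+3\iota\le\varrho$. For a standard Gaussian vector $\zeta$ and a unit vector $b$ we have $\E[\operatorname{sign}(\ip \zeta b)\zeta]=\sqrt{2/\pi}\,b$, so $Q$ is unbiased. With the $\delta$-Lipschitz operator $G=F-F_1$, we can therefore write
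\[
\hat G=G(u)+\xi+\Delta,\qquad\|\Delta\|\le2\iota ,
\]
where $\xi$ has zero mean given the past. In the deterministic variant $\xi=0$. Otherwise $\xi$ is a centered average of $Ml$ independent vectors. The projection of each of them onto a unit vector is bounded in absolute value by $C\delta r$ times the absolute value of a standard Gaussian variable. So $\xi$ is conditionally sub-Gaussian (see \cite{hdp}):
\begin{equation}\label{eq:subg}
\E\big[e^{\ip b\xi}\,\big|\,\text{past}\big]\le\exp\Big(\frac{C\delta^2r^2\|b\|^2}{Ml}\Big)\qquad\text{for all }b\in\R^d .
\end{equation}

The inclusion for $\hat u$ has a unique solution, since $F_1+\delta I$ is monotone and $1/\gamma\ge4\delta$. It says that
\[
G(\hat u)-\hat G-(\hat u-u)/\gamma\in(H+\partial g)(\hat u).
\]
Put $e=u-u^*$, $\hat e=\hat u-u^*$ and $e'=e-\gamma\xi$. Strong monotonicity of $H+\partial g$ gives
\[
(1+\gamma a)\|\hat e\|^2\le\ip{e'}{\hat e}+\gamma\delta\|\hat e-e\|\|\hat e\|+2\gamma\iota\|\hat e\| .
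\]
Using $2\ip{e'}{\hat e}=\|e'\|^2+\|\hat e\|^2-\|\hat e-e'\|^2$ and then Young's inequality,
\begin{align*}
(1+2\gamma a)\|\hat e\|^2&\le\|e'\|^2-\|\hat e-e'\|^2+2\gamma\delta\big(\|\hat e-e'\|+\gamma\|\xi\|\big)\|\hat e\|+4\gamma\iota\|\hat e\|\\
&\le\|e'\|^2+\gamma^2\|\xi\|^2+\big(2\gamma^2\delta^2+\gamma a/2\big)\|\hat e\|^2+8\gamma\iota^2/a .
\end{align*}
Here $2\gamma^2\delta^2=\gamma a/2$ and $8\gamma/a=2/\delta^2$. The projection of $\hat u$ is within $\min\{\|\hat e\|,2r\}$ of $u^*$, and reporting it adds at most $5r\iota/\delta$ to the squared distance. Put $q=1/(1+\gamma a)$, so that $1-q\ge\theta^2/5$. The errors at consecutive steps satisfy
\[
\|e_{j+1}\|^2\le q\|e_j\|^2-2q\gamma\ip{e_j}{\xi_j}+2\gamma^2\|\xi_j\|^2+6r\iota/\delta .
\]

\emph{One epoch.} Unroll this inequality over $J=\lceil15/\theta^2\rceil$ steps. We bound each of the four contributions by $r^2/16$.
\begin{itemize}
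\item The initial error contributes at most $e^{-3}r^2$.
\item The rounding terms contribute at most $30r\iota/(\delta\theta^2)=0.06\,r^2$.
\item The inner products form a martingale. By \eqref{eq:subg} and $\|e_j\|\le2r$, it is sub-Gaussian with variance parameter at most $Cr^4/(Ml)$. It exceeds $r^2/16$ with probability at most $e^{-cMl}$.
\item The squared noise contributes at most $r^2/16$ if $\|\xi_j\|^2\le\delta^2r^2/10$ for all $j$. By \eqref{eq:subg} and a $\frac12$-net of the sphere, this fails with probability at most $J5^de^{-cMl}$.
\end{itemize}
Outside these events the epoch ends with $\|w-u^*\|\le r/2$. We have $J\le16d$, $M\theta^2\ge1$ and $Ml\ge C_1M\theta^2d\Lambda$. A union bound over the epochs shows that the final point satisfies $\|w-u^*\|\le r_1$ with probability at least $1-\exp(-3M\theta^2d)$. In the deterministic variant this always holds.

\emph{The test.} Let $w^+=\prox_{g/L}(w-H(w)/L)$ and $\rho=\|w-w^+\|$. The server computes $\rho$ with error at most $r_1$. The point $u^*$ is fixed by the map $w\mapsto w^+$, so $\rho\le4\|w-u^*\|$. Hence every $w$ within $r_1$ of $u^*$ is accepted. Conversely,
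\[
L(w-w^+)-H(w)+H(w^+)\in(H+\partial g)(w^+).
\]
So $\|w^+-u^*\|\le3L\rho/\mu$ and $\|w-u^*\|\le4L\rho/\mu$. An accepted point has $\rho\le6r_1$, and thus $\|w-u^*\|\le R/(200\kappa)$.\qed
\end{proof}

\begin{lemma}\label{lem:outer}
Let $\theta\kappa\ge1$ and $\theta\le1$. For a problem in $\mathcal F_p$, a point within $R/2$ of $z^*$ can be found from $O((\theta\kappa)^p)$ evaluations of $\mathcal P$ with accuracy $R/(200\kappa)$. All queried points $y$ satisfy $\|\mathcal P(y)\|\le r_0$.
\end{lemma}
\begin{proof}
By strong monotonicity, $\|\mathcal P(y)-z^*\|\le\|y-z^*\|/(1+\frac1{\theta\kappa})$.

For $p=1$, iterate the approximate map $\lceil3\theta\kappa\rceil$ times, starting from $0$. All iterates stay within $2R$ of $z^*$. The last is within $R/8+(1+\theta\kappa)R/(200\kappa)\le R/2$.

For $p=\frac12$, we have $\mathcal P(y)=y-\nabla\psi(y)/a$, where $\psi$ is the Moreau envelope of the objective with parameter $1/a$. This function has minimizer $z^*$, is $a$-smooth, and is strongly convex with constant $a\mu/(a+\mu)\ge\mu/2$. Start from $x_0=y_0=0$ and run
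\[
x_i=\mathcal P(y_{i-1})+e_i,\qquad y_i=x_i+\tfrac{i-1}{i+2}(x_i-x_{i-1}),
\]
where $e_i$ are the evaluation errors. For this method on a convex $a$-smooth function, \cite[Proposition~2]{slb} gives
\[
\psi(x_i)-\psi(z^*)\le\frac{2a}{(i+1)^2}\Big(\|x_0-z^*\|+2\sum_{j\le i}j\|e_j\|\Big)^2 .
\]
For $i\le\lfloor12\sqrt{\theta\kappa}\rfloor$ the bracket is at most $2R$, so $\|x_i-z^*\|\le6\sqrt{\theta\kappa}\,R/(i+1)$. At the last such index this is at most $R/2$. All $x_i$ are within $3\sqrt\kappa R$ of $z^*$, so all $y_i$ are within $9\sqrt\kappa R$. Hence $\|\mathcal P(y_i)\|\le10\kappa R$.\qed
\end{proof}

\begin{proof}[of Theorem \ref{th:upper}]
Run the method of Lemma~\ref{lem:outer}, repeating Algorithm~\ref{alg} for each evaluation until it accepts. Let $z$ be the result. Each device now reports $h_m\approx F_m(z)$ with accuracy $LR/2$, which takes $O(Md)$ bits in total. Replace $F_m$ by $F_m(z+\cdot)-h_m$, and replace $g$ by $g(z+\cdot)+\ip{\bar h}{\cdot}$. The new problem has solution $z^*-z$ and lies in $\mathcal F_p$ with radius $R/2$. After $\lceil\log_4\frac1\varepsilon\rceil$ such stages we reach the required accuracy.

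In total we need at most $K=\lceil C(\theta\kappa)^p\ln\frac1\varepsilon\rceil$ accepted attempts, with $C\ge1$. We stop the protocol after $2K$ attempts, so it uses $O(KMd\Lambda^2)=O(\Lambda^2\theta^pD)$ bits. Accepted points are always accurate. The protocol can therefore fail only if at least $K$ of the $2K$ attempts are rejected. Each attempt uses fresh randomness, so by Lemma~\ref{lem:attempt} this has probability at most
\[
4^K\exp(-3KM\theta^2d)\le\exp(-KM\theta^2d)\le\exp(-\theta^{p+2}D).
\]
The deterministic variant with $\theta=1$ never rejects, which proves the second claim.\qed
\end{proof}

\end{document}
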